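\documentclass[DIV=14,letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ww}{\V{w}\V{w}^T}

\title{Upper and lower convergence bounds and a uniform preconditioner for the rank-one regularization of singular Stokes problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.}
The lowest-order weak Galerkin system for Stokes flow with Dirichlet data is singular. It can be regularized by a rank-one term $\rho\ww$ in the pressure block. Huang and Wang bounded the convergence of block preconditioned MINRES and GMRES for this system on quasi-uniform meshes in two parameter regimes. We treat all admissible $\V{w}$ and $\rho$, with exact velocity solves and residuals measured in the norm of the block diagonal preconditioner. For their preconditioners, one explicit number $\kappa\in(0,1)$ governs the worst-case number of iterations needed to reach a tolerance $\epsilon\le1/2$. This number of iterations is at most $C\log(1/(\kappa\epsilon))$ on every simplicial mesh, and at least $c\min\{\log(1/(\kappa\epsilon)),|\log h|\}$ on every sufficiently fine shape-regular mesh of a polygon or polyhedron. In particular, no choice of $\rho$ makes pressure pinning mesh independent. A rank-one correction of the preconditioner removes the dependence: the worst-case convergence becomes identical for all $\V{w}$ and $\rho$, and uniform in the mesh and the viscosity. We also give two-sided estimates of the velocity error caused by the choice of $\V{w}$. For pinning on convex domains with quasi-uniform meshes, they improve the earlier $L^2$ bound by a factor $h|\log h|^{1/2}$ in two dimensions and $h$ in three.

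\vspace{10pt}
\noindent
\textbf{Keywords:} Stokes flow, Regularization, Pressure pinning, MINRES and GMRES, Cosserat spectrum, Weak Galerkin.

\vspace{5pt}
\noindent
\textbf{Mathematics Subject Classification (2020):} 65N30, 65F08, 65F10, 76D07

\section{Introduction}
\label{sec:intro}

We study how a rank-one regularization of singular Stokes problems affects the discrete solution and the speed of block preconditioned Krylov methods. The model problem is
\begin{equation}
-\mu\Delta\V{u}+\nabla p=\V{f},\quad \nabla\cdot\V{u}=0\quad\text{in }\Omega,\qquad \V{u}=\V{g}\quad\text{on }\partial\Omega,
\label{stokes}
\end{equation}
where $\Omega\subset\mathbb{R}^d$ $(d=2,3)$ is a bounded, connected Lipschitz polygon or polyhedron, $\mu>0$, and $\int_{\partial\Omega}\V{g}\cdot\V{n}=0$. The problem determines $p$ only up to a constant.

The discrete systems are commonly solved by MINRES or GMRES, with a block preconditioner in which the pressure mass matrix $M$ stands in for the Schur complement \cite{BGL,ESW,SW}. One may iterate on the singular system once it has been made consistent \cite{ESW,HWcons}. One may also remove the singularity by pinning the pressure \cite{HWpin} or by enforcing a zero mean \cite{GP}. Pinning is known to harm conditioning; see Bochev and Lehoucq \cite{BL} for the Neumann problem, and Lyu, An, and Xu \cite{LAX} for the unpreconditioned marker-and-cell Stokes matrix.

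Huang and Wang \cite{HW} placed pinning and the mean-zero condition in one framework for the lowest-order weak Galerkin (WG) method. On a mesh with $N$ elements they add $-(\rho/\mu)\ww$ to the pressure block. Here $\rho>0$ and $\V{w}$ is a unit vector with $\gamma=N^{-1/2}\sum_jw_j\ne0$. They approximate the Schur complement by
\begin{equation}
\hat S_0=M\qquad\text{or}\qquad \hat S_1=M+\rho\ww
\label{S01}
\end{equation}
and analyze two regimes on quasi-uniform meshes. Let $\beta$ be the inf-sup constant and let $|K|_{\min}$, $|K|_{\max}$ be the extreme element volumes. For fixed $\gamma$ and $\rho$, they obtain mesh-independent convergence with $\hat S_1$, at a rate that deteriorates with $C_1=\beta^2\gamma^2|K|_{\min}/|K|_{\max}$. For $\rho$ below a multiple of $|K|_{\min}$, they obtain a bound for $\hat S_0$ with a prefactor of order $1/(\gamma^2N\rho)$. For pinning this gives at best $\mathcal{O}(|\log h|)$ iterations. They later carried the mean-zero choice over to poroelasticity \cite{HWporo}. These results are upper bounds. They do not tell whether the logarithm really occurs, what happens for the other parameter values, or whether some preconditioner serves all $\V{w}$ equally well.

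In this work we answer these three questions. Let $k(\epsilon)$ be the number of MINRES or GMRES iterations that reduces every initial residual by a factor $\epsilon\le1/2$, in the norm of the block diagonal preconditioner and with exact velocity solves. Define
\begin{equation}
\kappa=\frac{\rho N\gamma^2}{|\Omega|\,(1+\rho\,\V{w}^TM^{-1}\V{w})},
\qquad
\theta=\frac{\sqrt d-\beta}{\sqrt d+\beta}.
\label{kappa}
\end{equation}
Our main result (Proposition~\ref{pro:count}) states that for both choices in \eqref{S01}, and for all $\V{w}$ and $\rho$,
\begin{equation}
c\,\min\Big\{\log\frac1{\kappa\epsilon},\,|\log h|\Big\}\le k(\epsilon)\le C\log\frac1{\kappa\epsilon}.
\label{main}
\end{equation}
The upper bound holds on every conforming simplicial mesh. It comes from residual bounds whose convergence factor $\theta$ does not involve $\gamma$, $\rho$, or the element volumes. The lower bound holds on every sufficiently fine shape-regular mesh. Hence, along a shape-regular sequence with $h\to0$, the preconditioners of \cite{HW} are mesh independent if and only if $\kappa$ stays away from zero. For pinning this fails whatever $\rho$ is.

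We also show that subtracting a rank-one matrix from $\hat S_1$ gives $k(\epsilon)\le C\log(1/\epsilon)$ on every mesh, with worst-case residuals that are exactly the same for all $\V{w}$ and $\rho$ (Proposition~\ref{pro:uniform}). Finally, the error estimates of \cite{HW} contain the term $|\alpha_h|/|\gamma|$, where $\alpha_h$ is the net flux of the discrete boundary datum. We give two-sided estimates for the effect of $\V{w}$ on the velocity (Propositions~\ref{pro:err} and \ref{pro:pin}). For pinning on a convex domain with a quasi-uniform mesh, the factor $1/|\gamma|\simeq h^{-d/2}$ in the $L^2$ estimate becomes $|\log h|^{1/2}$ for $d=2$ and $h^{-1/2}$ for $d=3$.

The lower bound is the main difficulty. A small eigenvalue alone does not delay a Krylov method if the rest of the spectrum is clustered. We prove that the spectrum of the discrete Schur complement is $C/|\log h|$-dense in a fixed interval. The proof discretizes the corner singular functions with which Costabel, Crouzeix, Dauge, and Lafranche \cite{CCDL} determined the essential Cosserat spectrum. The other tools are classical: the quadratic eigenvalue relation of \cite{FRSW}, the removal of outlying eigenvalues by linear factors \cite{AL}, and Greenbaum's interpolation bound \cite{Greenbaum}. The inverse of the corrected Schur complement approximation has the form of Mandel's balancing preconditioner \cite{Mandel}.

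Section~\ref{sec:wg} recalls the discretization, and Section~\ref{sec:reg} treats the accuracy of the regularized scheme. The corrected preconditioner is analyzed in Section~\ref{sec:corrected} and those of \cite{HW} in Section~\ref{sec:mass}. Section~\ref{sec:euclid} covers GMRES in the Euclidean inner product, and Section~\ref{sec:conclusions} concludes. The density of the spectrum is proved in the appendix.

\section{Weak Galerkin discretization}
\label{sec:wg}

Throughout, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$, $\|\cdot\|_2$ is the Euclidean norm, and $\|\V{x}\|_X^2=\V{x}^TX\V{x}$. Inequalities between symmetric matrices are meant as quadratic forms. The positive constants $c$, $C$, $h_0$, and those hidden in $\simeq$, depend only on $\Omega$ and, where such an assumption is made, on the shape regularity or quasi-uniformity of the mesh.

\subsection{WG discretization for (\ref{stokes})}

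Let $K_1,\dots,K_N$, $N\ge2$, form a conforming simplicial mesh of $\Omega$ with maximum diameter $h$. The velocity space $\V{V}_h$ consists of pairs $\V{v}=\{\V{v}^\circ,\V{v}^\partial\}$, where $\V{v}^\circ$ is a constant vector on each element and $\V{v}^\partial$ is a constant vector on each facet. Its subspace with $\V{v}^\partial=0$ on $\partial\Omega$ is $\V{V}_h^0$, of dimension $m\ge N$. The pressure space $W_h$ of piecewise constants is identified with $\mathbb{R}^N$. Thus $\|\V{q}\|_M=\|q\|$ for $M=\operatorname{diag}(|K_1|,\dots,|K_N|)$, and the constant function $1$ is $\V{e}=(1,\dots,1)^T$.

On each element, $\nabla_w\V{v}$ is the matrix field with rows in $RT_0(K)=P_0(K)^d+\V{x}P_0(K)$ such that
\[
(\nabla_w\V{v},\tau)_K=(\V{v}^\partial,\tau\V{n})_{\partial K}-(\V{v}^\circ,\nabla\cdot\tau)_K
\]
for all $\tau$ with rows in $RT_0(K)$. The weak divergence is $\nabla_w\cdot\V{v}|_K=|K|^{-1}\int_{\partial K}\V{v}^\partial\cdot\V{n}$. Let $Q_h=\{Q_h^\circ,Q_h^\partial\}$ take element and facet averages, and let $\Pi_h$ be the row-wise Raviart--Thomas interpolant. For $q\in W_h$, $\V{v}\in\V{V}_h^0$, $\V{y}\in H^1(\Omega)^d$, and $\Sigma\in H^1(\Omega)^{d\times d}$, the definitions give
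\begin{align}
(qI,\nabla_w\V{v})&=(q,\nabla_w\cdot\V{v}),\label{id1}\\
(\nabla_wQ_h\V{y},\nabla_w\V{v})&=(\nabla\V{y},\nabla_w\V{v}),\qquad \nabla_w\cdot Q_h\V{y}=Q_h^\circ\nabla\cdot\V{y},\label{id2}\\
(\Pi_h\Sigma,\nabla_w\V{v})&=-(\nabla\cdot\Sigma,\V{v}^\circ).\label{id3}
\end{align}
In \eqref{id3} the facet terms cancel because $(\Pi_h\Sigma)\V{n}$ is continuous across facets.

Let $\V{g}_h$ be a facetwise constant approximation of $\V{g}$, and let $\Lambda_h\V{v}$ be the Raviart--Thomas field with normal components $\V{v}^\partial\cdot\V{n}$. The scheme used in \cite{HW} seeks $\V{u}_h\in\V{V}_h$ and $p_h\in W_h$ with $\V{u}_h^\partial=\V{g}_h$ on $\partial\Omega$, $\nabla_w\cdot\V{u}_h=0$, and
\begin{equation}
\mu(\nabla_w\V{u}_h,\nabla_w\V{v})-(p_h,\nabla_w\cdot\V{v})=(\V{f},\Lambda_h\V{v}),\qquad\forall\,\V{v}\in\V{V}_h^0.
\label{momentum}
\end{equation}
Define $A$ and $B$ on $\V{V}_h^0$ by $\V{v}^TA\V{u}=(\nabla_w\V{u},\nabla_w\V{v})$ and $\V{q}^TB\V{v}=(q,\nabla_w\cdot\V{v})$. The matrix $A$ is symmetric positive definite (SPD). For the free unknowns the scheme reads $\mu A\V{u}_h-B^T\V{p}_h=\V{b}_1$, $-B\V{u}_h=\V{b}_2$, where $\V{b}_2$ lists the flux of $\V{g}_h$ out of each element. Since $B^T\V{e}=0$, it is solvable only if
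\[
\alpha_h=\V{e}^T\V{b}_2=\int_{\partial\Omega}\V{g}_h\cdot\V{n}
\]
vanishes.

\subsection{Spectrum of the singular system}

Let $S_B=BA^{-1}B^T$, and let $0=\sigma_1\le\sigma_2\le\dots\le\sigma_N$ be the eigenvalues of $M^{-1}S_B$. Denote by $\beta_\Omega\in(0,1]$ the inf-sup constant of the divergence on $H_0^1(\Omega)^d$. The next two lemmas are standard, and we include the short proofs.

\begin{lem}
\label{lem:infsup}
On every mesh, $\beta:=\min\{1,\sqrt{\sigma_2}\}\ge\beta_\Omega$ and $\sigma_N\le d$. Consequently,
\begin{equation}
\beta^2\tilde M\le S_B\le d\,\tilde M,\qquad \tilde M=M-\frac{M\V{e}\V{e}^TM}{|\Omega|}.
\label{equiv}
\end{equation}
\end{lem}

\begin{proof}
We have $\V{q}^TS_B\V{q}=\sup_{\V{v}}(q,\nabla_w\cdot\V{v})^2/\|\nabla_w\V{v}\|^2$, which is at most $d\|q\|^2$ by \eqref{id1}. For $\V{y}\in H_0^1(\Omega)^d$, \eqref{id2} gives $\|\nabla_wQ_h\V{y}\|\le\|\nabla\V{y}\|$ and $(q,\nabla_w\cdot Q_h\V{y})=(q,\nabla\cdot\V{y})$. So the supremum is at least $\beta_\Omega^2\|q\|^2$ when $q$ has zero mean. Finally, $\V{q}^T\tilde M\V{q}=\|q-\bar q\|^2$, where $\bar q$ is the mean of $q$.
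\end{proof}

Put $t_\pm(\sigma)=(1\pm\sqrt{1+4\sigma})/2$, the roots of $t^2-t=\sigma$, and
\[
\cA^0=\begin{bmatrix}A&-B^T\\-B&0\end{bmatrix},\qquad \cP^0=\begin{bmatrix}A&0\\0&M\end{bmatrix}.
\]

\begin{lem}[cf.\ \cite{FRSW}]
\label{lem:sing}
The eigenvalues of $(\cP^0)^{-1}\cA^0$ are $0$ (simple), $1$ (with multiplicity $m-N+1$), and $t_\pm(\sigma_i)$ for $i=2,\dots,N$.
\end{lem}

\begin{proof}
The singular value decomposition of $M^{-1/2}BA^{-1/2}$, which has rank $N-1$, reduces the matrix to a zero, $m-N+1$ ones, and the blocks $\left[\begin{smallmatrix}1&-\sqrt{\sigma_i}\\-\sqrt{\sigma_i}&0\end{smallmatrix}\right]$.
\end{proof}

\section{The regularized scheme and its accuracy}
\label{sec:reg}

Let $\rho>0$, $\|\V{w}\|_2=1$, and $\V{w}^T\V{e}=\sqrt N\gamma\neq0$. After scaling by $\mu$, the regularized system of \cite{HW} is
\begin{equation}
\cA\begin{bmatrix}\mu\V{u}_h\\\V{p}_h\end{bmatrix}=\begin{bmatrix}\V{b}_1\\\mu\V{b}_2\end{bmatrix},\qquad
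\cA=\begin{bmatrix}A&-B^T\\-B&-\rho\ww\end{bmatrix}.
\label{reg}
\end{equation}
Its Schur complement $S=S_B+\rho\ww$ is SPD, since the null space of $S_B$ is spanned by $\V{e}$. Hence $\cA$ has $m$ positive and $N$ negative eigenvalues. Pinning corresponds to a coordinate vector $\V{w}$, and the mean-zero condition to $\V{w}$ parallel to $M\V{e}$.

Multiplying the second block row by $\V{e}^T$ gives
\begin{equation}
\V{w}^T\V{p}_h=-\frac{\mu\alpha_h}{\rho\,\V{w}^T\V{e}}.
\label{constraint}
\end{equation}
The second block row then says that $\nabla_w\cdot\V{u}_h=\alpha_h(|\Omega|^{-1}+\psi)$, where $\psi\in W_h$ is the mean-zero function
\[
\psi=\frac{M^{-1}\V{w}}{\V{w}^T\V{e}}-\frac{\V{e}}{|\Omega|},\qquad
\|\psi\|^2=\frac{\V{w}^TM^{-1}\V{w}}{N\gamma^2}-\frac1{|\Omega|}.
\]
The mean-zero choice has $\psi=0$. We denote its velocity, for the same data $\V{f}$ and $\V{g}_h$, by $\V{u}_h^*$. Any error bound for $\V{u}_h^*$ extends to a general $\V{w}$ by adding a bound for $\V{u}_h-\V{u}_h^*$. To measure this difference we use the discrete $L^2$ norm and a dual norm,
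\[
\|\V{v}\|_{0,h}^2=\|\V{v}^\circ\|^2+h\sum_K\|\V{v}^\partial\|_{L^2(\partial K)}^2,\qquad
\|\psi\|_{-1}=\sup_{\varphi\in H^1(\Omega),\,\nabla\varphi\neq0}\frac{(\psi,\varphi)}{\|\nabla\varphi\|}.
\]

\begin{pro}
\label{pro:err}
On every mesh,
\begin{equation}
d^{-1/2}|\alpha_h|\,\|\psi\|\le\|\nabla_w(\V{u}_h-\V{u}_h^*)\|\le\beta^{-1}|\alpha_h|\,\|\psi\|.
\label{errH1}
\end{equation}
If $\Omega$ is convex and the mesh is quasi-uniform, then
\begin{equation}
\|\V{u}_h-\V{u}_h^*\|_{0,h}\simeq|\alpha_h|\,\|\psi\|_{-1}.
\label{errL2}
\end{equation}
\end{pro}

\begin{proof}
Both velocities satisfy \eqref{momentum}. Hence $\V{u}_h-\V{u}_h^*=\alpha_h\V{z}$, where $\V{z}\in\V{V}_h^0$ and the mean-zero $\zeta\in W_h$ solve $A\V{z}=B^T\zeta$, $B\V{z}=M\psi$. Then $M^{-1}S_B\zeta=\psi$ and $\|\nabla_w\V{z}\|^2=(\zeta,\psi)$. Lemma~\ref{lem:infsup} gives \eqref{errH1}.

On a quasi-uniform mesh, scaling gives $\|\V{z}\|_{0,h}\simeq\|\V{z}^\circ\|+h\|\nabla_w\V{z}\|$ and $\|\Lambda_h\V{z}\|\le C\|\V{z}\|_{0,h}$. Since $\nabla\cdot\Lambda_h\V{z}=\psi$ and $\Lambda_h\V{z}\cdot\V{n}=0$ on $\partial\Omega$, we have $(\psi,\varphi)=-(\Lambda_h\V{z},\nabla\varphi)$. This proves the lower bound in \eqref{errL2}.

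For the upper bound, take $\varphi$ to be $\psi$ times the element bubble functions. This yields $h\|\psi\|\le C\|\psi\|_{-1}$, and so
\begin{equation}
h\|\nabla_w\V{z}\|\le C\|\psi\|_{-1}.
\label{inverse}
\end{equation}
Let $(\V{y},q)$ solve $-\Delta\V{y}+\nabla q=\V{z}^\circ$, $\nabla\cdot\V{y}=0$, with $\V{y}\in H_0^1(\Omega)^d$. On a convex polygon or polyhedron, $\|\V{y}\|_{H^2}+\|\nabla q\|\le C\|\V{z}^\circ\|$ \cite{Dauge,KO}. With $\Sigma=\nabla\V{y}-qI$, \eqref{id3} and \eqref{id1} give
\[
\|\V{z}^\circ\|^2=(\Pi_h\Sigma,\nabla_w\V{z})
=\big(\Pi_h\Sigma-\Sigma-(q-Q_h^\circ q)I,\nabla_w\V{z}\big)+(\nabla\V{y},\nabla_w\V{z})-(q,\psi).
\]
By \eqref{id2}, the middle term equals $(\zeta,\nabla_w\cdot Q_h\V{y})=0$. The other two are at most $C(h\|\nabla_w\V{z}\|+\|\psi\|_{-1})\|\V{z}^\circ\|$ in absolute value. Together with \eqref{inverse}, this proves the upper bound.
\end{proof}

\begin{pro}
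\label{pro:pin}
Let $\Omega$ be convex and the mesh quasi-uniform with $h\le h_0$. If the pressure is pinned on any one element, then
\[
\|\nabla_w(\V{u}_h-\V{u}_h^*)\|\simeq|\alpha_h|\,h^{-d/2},\qquad
\|\V{u}_h-\V{u}_h^*\|_{0,h}\simeq|\alpha_h|\cdot\begin{cases}|\log h|^{1/2},&d=2,\\ h^{-1/2},&d=3.\end{cases}
\]
\end{pro}

\begin{proof}
Let $K$ be the element. Then $\|\psi\|^2=|K|^{-1}-|\Omega|^{-1}\simeq h^{-d}$. Moreover, $(\psi,\varphi)$ is the mean of $\varphi-\bar\varphi$ over $K$, which is at most $|K|^{-1/t}\|\varphi-\bar\varphi\|_{L^t}$.

For $d=3$, the Sobolev inequality with $t=6$ gives $\|\psi\|_{-1}\le Ch^{-1/2}$. The reverse bound is $h\|\psi\|\le C\|\psi\|_{-1}$.

For $d=2$, use $\|\varphi-\bar\varphi\|_{L^t}\le C\sqrt t\,\|\nabla\varphi\|$ with $t=2|\log h|$. For the reverse bound take $\varphi=-\log\max\{|\V{x}-\V{x}_0|,h\}$ with $\V{x}_0\in K$. It satisfies $(\psi,\varphi)\ge|\log h|-C$ and $\|\nabla\varphi\|^2\le C|\log h|$.
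\end{proof}

For pinning, the factor $1/|\gamma|$ of \cite[Proposition 3.1]{HW} is therefore sharp in the energy norm but not in $L^2$. If $\alpha_h=\mathcal{O}(h^2)$, pinning adds $\mathcal{O}(h^2|\log h|^{1/2})$ to the $L^2$ error in two dimensions and $\mathcal{O}(h^{3/2})$ in three. The earlier bounds are $\mathcal{O}(h)$ and $\mathcal{O}(h^{1/2})$.

\section{Convergence analysis of MINRES and GMRES with a corrected Schur complement approximation}
\label{sec:corrected}

Given an SPD matrix $\hat S$, we use MINRES with $\cP_d$ and unrestarted, left preconditioned GMRES with $\cP_t$, where
\[
\cP_d=\begin{bmatrix}A&0\\0&\hat S\end{bmatrix},\qquad
\cP_t=\begin{bmatrix}A&0\\-B&-\hat S\end{bmatrix}.
\]
Let $\cP$ be the preconditioner in use and $\V{r}_k$ the preconditioned residual. Preconditioned MINRES works in the inner product of $\cP_d$. We use the same inner product for GMRES until Section~\ref{sec:euclid}. In exact arithmetic, the worst-case reduction after $k$ steps is
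\[
R_k=\sup_{\V{r}_0\ne0}\frac{\|\V{r}_k\|_{\cP_d}}{\|\V{r}_0\|_{\cP_d}}
=\sup_{\V{r}_0\ne0}\ \min_{\deg\Phi\le k,\ \Phi(0)=1}\frac{\|\Phi(\cP^{-1}\cA)\V{r}_0\|_{\cP_d}}{\|\V{r}_0\|_{\cP_d}},
\]
and $k(\epsilon)=\min\{k:R_k\le\epsilon\}$. Neither depends on $\mu$.

We write $G_k$ for the Chebyshev polynomial of degree $k$ on $[\beta^2,d]$, normalized by $G_k(0)=1$. It satisfies $|G_k|\le2\theta^k$ on that interval. The matrix $T=\hat S^{-1}S$ is self-adjoint in the inner product of $\hat S$.

\begin{lem}
\label{lem:tri}
Let $\Phi(t)=(1-t)G(t)$ for a polynomial $G$, and let $\V{r}=(\V{v},\V{x})$. Then
\begin{equation}
\cP_t^{-1}\cA=\begin{bmatrix}I&-A^{-1}B^T\\0&T\end{bmatrix},\qquad
\Phi(\cP_t^{-1}\cA)=\begin{bmatrix}0&A^{-1}B^TG(T)\\0&(I-T)G(T)\end{bmatrix},
\label{tri}
\end{equation}
and, with the maximum taken over the eigenvalues $\lambda$ of $T$,
\[
\|\Phi(\cP_t^{-1}\cA)\V{r}\|_{\cP_d}\le\max_\lambda\sqrt{1-\lambda+\lambda^2}\,|G(\lambda)|\;\|\V{x}\|_{\hat S}.
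\]
\end{lem}

\begin{proof}
The identities follow by block multiplication. With $\V{y}=G(T)\V{x}$, the squared norm equals $\V{y}^TS_B\V{y}+\|(I-T)\V{y}\|_{\hat S}^2$, which is at most $\V{y}^TS\V{y}+\|(I-T)\V{y}\|_{\hat S}^2$. Now expand $\V{x}$ in eigenvectors of $T$.
\end{proof}

\subsection{The corrected approximation and its inverse}

By \eqref{equiv}, $S_B$ is spectrally equivalent to $\tilde M$, and not to $M$. We therefore take
\begin{equation}
\hat S_*=\tilde M+\rho\ww=\hat S_1-\frac{M\V{e}\V{e}^TM}{|\Omega|}.
\label{Sstar}
\end{equation}

\begin{lem}
\label{lem:star}
The matrix $\hat S_*$ is SPD, $\beta^2\hat S_*\le S\le d\hat S_*$, and
\begin{equation}
\hat S_*^{-1}=ZM^{-1}Z^T+\frac{\V{e}\V{e}^T}{\rho\,(\V{w}^T\V{e})^2},\qquad Z=I-\frac{\V{e}\V{w}^T}{\V{w}^T\V{e}}.
\label{Sinv}
\end{equation}
\end{lem}

\begin{proof}
The first two claims follow from $\V{w}^T\V{e}\neq0$, \eqref{equiv}, and $\beta^2\le1\le d$. Since $\tilde M\V{e}=0$, $\V{w}^TZ=0$, and $Z\V{e}=0$, we have $\hat S_*ZM^{-1}Z^T=\tilde MM^{-1}Z^T=Z^T$. The product of $\hat S_*$ with the second term in \eqref{Sinv} is $\V{w}\V{e}^T/(\V{w}^T\V{e})=I-Z^T$.
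\end{proof}

Applying $\hat S_*^{-1}$ thus costs one diagonal scaling, two inner products, and two vector updates.

\subsection{Convergence of MINRES and GMRES}

\begin{pro}
\label{pro:uniform}
Let $\hat S=\hat S_*$. On every mesh, the numbers $R_k$ of either method do not depend on $\V{w}$ or $\rho$, and
\[
R_{2k+1}\le5\,\theta^k\quad\text{for MINRES},\qquad R_{k+1}\le6\,\theta^k\quad\text{for GMRES}.
\]
\end{pro}

\begin{proof}
Represent a pressure $p$ by its mean-zero part $p-\bar p$ and the scalar $s=\sqrt\rho\,\V{w}^T\V{p}$. This is a change of basis, because $\V{w}^T\V{e}\ne0$. In the new variables, the quadratic forms of $\rho\ww$ and $\hat S_*$ are $s^2$ and $\|p-\bar p\|^2+s^2$, while $B^T\V{p}$ depends only on $p-\bar p$. So the bilinear forms of $\cA$, $\cP_d$, and $\cP_t$ no longer contain $\V{w}$ or $\rho$, and neither does $R_k$.

The same representation shows that $\cP_d^{-1}\cA$ has the eigenvalues listed in Lemma~\ref{lem:sing}, with $0$ replaced by $-1$. Every eigenvalue $t\ne1$ therefore satisfies $t^2-t\in[\beta^2,d]$; for $t=-1$ this holds because $d\ge2$. It also satisfies $|1-t|\le t_+(d)<2.5$. The polynomial $(1-t)G_k(t^2-t)$ gives the bound for MINRES.

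By Lemma~\ref{lem:star}, the eigenvalues of $T$ lie in $[\beta^2,d]$, where $1-\lambda+\lambda^2\le7$. Lemma~\ref{lem:tri} with $G=G_k$ gives $R_{k+1}\le2\sqrt7\,\theta^k$ for GMRES.
\end{proof}

The proof shows that, with $\hat S_*$, the regularized system splits into the Stokes system on mean-zero pressures and one perfectly conditioned scalar equation. All eigenvalues of $\cP_d^{-1}\cA$ have modulus at least $\beta^2/2$. Thus the MINRES residual also controls the algebraic error in $\mu\nabla_w\V{u}_h$ and $p_h-\bar p_h$, uniformly in $\V{w}$ and $\rho$.

\section{Convergence analysis of MINRES and GMRES with the uncorrected approximations}
\label{sec:mass}

In this section $\hat S=\hat S_\delta=M+\delta\rho\ww$ with $\delta\in\{0,1\}$. We repeatedly use the following fact. For $X$ symmetric and $Y$ SPD, the number of eigenvalues of $Y^{-1}X$ below $t$ equals the number of negative eigenvalues of $X-tY$. With $\tilde{\V{w}}=(0,\V{w})$,
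\begin{equation}
S-t\hat S=S_B-tM+(1-\delta t)\rho\ww,\qquad
\cA-t\cP_d=\cA^0-t\cP^0-(1+\delta t)\rho\tilde{\V{w}}\tilde{\V{w}}^T.
\label{rankone}
\end{equation}
So the regularization changes each of these counts by at most one, in a direction fixed by the sign of the last term.

\subsection{Eigenvalue estimation}

The Cauchy--Schwarz inequality $(\V{w}^T\V{e})^2\le|\Omega|\,\V{w}^TM^{-1}\V{w}$ shows that $0<\kappa<1$.

\begin{lem}
\label{lem:T}
The eigenvalues $\lambda_1\le\dots\le\lambda_N$ of $T$ satisfy
\[
\beta^2\kappa\le\lambda_1\le2d\kappa,\qquad\lambda_2\ge\beta^2,\qquad\lambda_{N-1}\le d.
\]
\end{lem}

\begin{proof}
The last two claims follow from \eqref{rankone} with $t=\beta^2$ and $t=d$. For the first, Lemma~\ref{lem:star} reduces the task to proving $\kappa\le\lambda_{\min}(\hat S^{-1}\hat S_*)\le2\kappa$.

Put $\nu=\rho\V{w}^TM^{-1}\V{w}$. By \eqref{Sstar}, $\hat S_1^{-1}\hat S_*$ has $N-1$ eigenvalues equal to one. By the Sherman--Morrison formula, the remaining one is
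\[
1-\frac{\V{e}^TM\hat S_1^{-1}M\V{e}}{|\Omega|}=\frac{\rho(\V{w}^T\V{e})^2}{|\Omega|(1+\nu)}=\kappa.
\]
This settles $\delta=1$. It also gives the lower bound for $\delta=0$, since $M\le\hat S_1$.

The matrix $M^{-1}\hat S_*$ has $N-2$ eigenvalues equal to one, trace $N-1+\nu$, and determinant $\det(M^{-1}\hat S_1)\,\kappa=(1+\nu)\kappa$. Its two other eigenvalues are positive, with sum $1+\nu$ and product $(1+\nu)\kappa$. The larger is at least $(1+\nu)/2$, so the smaller is at most $2\kappa$.
\end{proof}

\begin{lem}
\label{lem:D}
The largest negative eigenvalue $-s_1$ of $\cP_d^{-1}\cA$ satisfies
\begin{equation}
\frac{\lambda_1}{1+\lambda_1}\le s_1\le\lambda_1.
\label{s1}
\end{equation}
Apart from $-s_1$ and $1$, all eigenvalues satisfy $t^2-t\in[\beta^2,d]$, except for at most one in $(-\infty,t_-(d))$ and at most one in $(1,t_+(\beta^2))$.
\end{lem}

\begin{proof}
For $s\ge0$, the matrix $\cA+s\cP_d$ is singular exactly when its Schur complement
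\[
Y(s)=s\hat S-\rho\ww-(1+s)^{-1}S_B
\]
is singular. We have $s\hat S-S\le Y(s)\le s\hat S-(1+s)^{-1}S$. So $Y(s)$ is negative definite when $s(1+s)<\lambda_1$, and it is not negative definite at $s=\lambda_1$. By continuity, $s_1\le\lambda_1$ and $s_1(1+s_1)\ge\lambda_1$. This gives \eqref{s1}.

Let $n(t)$ and $n_0(t)$ count the eigenvalues below $t$ of $\cP_d^{-1}\cA$ and $(\cP^0)^{-1}\cA^0$. By \eqref{rankone}, $n(t)\le n_0(t)+1$ for all $t$, and $n(t)\ge n_0(t)$ for $t>-1$. We read $n_0$ from Lemma~\ref{lem:sing}.

First, $n(t_-(d))\le1$. Next, since $t_-(\beta^2)>-1$, at least $N-1$ of the $N$ negative eigenvalues are at most $t_-(\beta^2)$. So only $-s_1$ can lie in $(t_-(\beta^2),0)$.

The Rayleigh quotient equals one on the $m$-dimensional velocity space, so all $m$ positive eigenvalues are at least one. For every $t>1$ we have $n(t)\ge m+1$, while $n(t_+(\beta^2))\le m+2$. Hence at most one eigenvalue lies in $(1,t_+(\beta^2))$. Finally, $n(t)=m+N$ for $t>t_+(d)$.
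\end{proof}

\subsection{Upper bounds for MINRES and GMRES}

\begin{pro}
\label{pro:upper}
Let $\hat S=\hat S_0$ or $\hat S_1$. On every mesh and for all $\V{w}$ and $\rho$,
\[
R_{2k+4}\le\frac{180}{\beta^2\kappa}\,\theta^k\quad\text{for MINRES},\qquad
R_{k+3}\le\frac{16}{\beta^2\kappa}\,\theta^k\quad\text{for GMRES}.
\]
\end{pro}

\begin{proof}
For MINRES, multiply $(1-t)(1+t/s_1)G_k(t^2-t)$ by $1-t/t^*$ for each of the at most two exceptional eigenvalues $t^*$ of Lemma~\ref{lem:D}. The eigenvalues that are not annihilated lie in $[1-b,b]$, where $b=t_+(d)\in[2,2.303]$, and satisfy $|G_k(t^2-t)|\le2\theta^k$. On $[1-b,b]$ we have $|1-t/t^*|\le b$ for $t^*\ge1$, and $|1-t/t^*|\le1+b/(b-1)\le3$ for $t^*<1-b$. By \eqref{s1} and Lemma~\ref{lem:T},
\[
|1+t/s_1|\le1+b(1+1/\lambda_1)\le\frac{1+2b}{\beta^2\kappa}.
\]
The claim follows because $6b^2(1+2b)<180$.

For GMRES, apply Lemma~\ref{lem:tri} with $G(t)=(1-t/\lambda_1)G_k(t)$, multiplied by $1-t/\lambda_N$ if $\lambda_N>d$. The eigenvalues $\lambda$ that are not annihilated lie in $[\beta^2,d]$. They satisfy $|1-\lambda/\lambda_1|\le d/(\beta^2\kappa)$ and $|1-\lambda/\lambda_N|\le1$. The claim follows because $2\sqrt7\,d<16$.
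\end{proof}

Write each convergence factor as $(1-x)/(1+x)$, so that a larger $x$ is better. Here $x=\beta/\sqrt d$ for all parameter values. In \cite[Propositions 4.1 and 4.2]{HW}, up to $\mathcal{O}(h^d)$ terms, $x=2C_1/(\sqrt d(1+\sqrt{1+4d}))$ for MINRES and $x=\sqrt{C_1/d}$ for GMRES. For small $\rho$, the GMRES value in \cite[Proposition 5.2]{HW} tends to zero as $\rho$ approaches $\beta^2|K|_{\min}$. Proposition~\ref{pro:upper} shows that the regularization has to be paid for only in the prefactor. We prove next that this cost is real.

\subsection{Lower bounds for MINRES and GMRES}

Fix a corner ($d=2$) or an edge ($d=3$) of $\Omega$, with opening $\omega\in(0,2\pi)$, $\omega\neq\pi$. Let $E$ be a compact interval of positive length contained in the open interval with endpoints $\frac12-\frac{\sin\omega}{2\omega}$ and $\frac12$. Then $E\subset(0,1)$. Constants may now also depend on this fixed choice.

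\begin{lem}
\label{lem:dense}
If the mesh is shape regular and $h\le h_0$, then every $\sigma\in E$ lies within $C/|\log h|$ of an eigenvalue of $M^{-1}S_B$.
\end{lem}

\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

\begin{lem}[cf.\ \cite{Greenbaum}]
\label{lem:lagrange}
For any SPD $\hat S$, let $t_0,\dots,t_k$ be distinct eigenvalues of $\cP_d^{-1}\cA$ (for MINRES) or of $T$ (for GMRES). Let $\ell_0,\dots,\ell_k$ be their Lagrange polynomials. Then $R_k\ge1/\mathcal{L}$, where $\mathcal{L}=\sum_i|\ell_i(0)|$.
\end{lem}

\begin{proof}
Let $\V{x}_i$ be corresponding eigenvectors, orthonormal with respect to $\cP_d$ or $\hat S$, and put $\V{x}=\sum_i|\ell_i(0)|^{1/2}\V{x}_i$. Take $\V{r}_0=\V{x}$ for MINRES and $\V{r}_0=(0,\V{x})$ for GMRES, so that $\|\V{r}_0\|_{\cP_d}^2=\mathcal{L}$. If $\Phi$ is the residual polynomial, then $\|\V{r}_k\|_{\cP_d}^2\ge\sum_i|\ell_i(0)|\Phi(t_i)^2$. For GMRES this uses only the pressure component $\Phi(T)\V{x}$. Since $1=\sum_i\ell_i(0)\Phi(t_i)$, the Cauchy--Schwarz inequality shows that $\|\V{r}_k\|_{\cP_d}^2\ge1/\mathcal{L}$.
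\end{proof}

\begin{pro}
\label{pro:lower}
Let $\hat S=\hat S_0$ or $\hat S_1$, and let the mesh be shape regular with $h\le h_0$. For both methods and all $\V{w}$ and $\rho$,
\[
R_k\ge\frac1{1+\kappa\,C^k},\qquad1\le k\le c\,|\log h|.
\]
\end{pro}

\begin{proof}
Let $J=E$ for GMRES and $J=t_-(E)$ for MINRES. The interval $J$ lies in $(-1,1)$. Denote its length by $l<1$ and its distance from zero by $a>0$. The map $t_-$ is bi-Lipschitz on $E$. Hence, by Lemmas~\ref{lem:dense} and \ref{lem:sing}, every closed subinterval of $J$ of length $C/|\log h|$ contains two eigenvalues of the unregularized problem, for a suitable $C$. The last terms in \eqref{rankone} have constant sign on $(-1,1)$. So such a subinterval also contains an eigenvalue of $T$ or $\cP_d^{-1}\cA$, respectively.

For $j\le k+1$ and $c$ small enough, split $J$ into $2j$ equal parts, and pick eigenvalues $t_1<\dots<t_j$ from every second part. Then $|t_i-t_n|\ge|i-n|\,l/(2j)$, and so
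\begin{equation}
\mathcal{L}_j:=\sum_{i=1}^j\prod_{n\ne i}\frac{|t_n|}{|t_n-t_i|}
\le\Big(\frac{2j}{l}\Big)^{j-1}\sum_{i=1}^j\frac1{(i-1)!\,(j-i)!}
=\Big(\frac4l\Big)^{j-1}\frac{j^j}{j!}\le\Big(\frac{12}l\Big)^j.
\label{Lj}
\end{equation}

If $\kappa>a/(4d)$, apply Lemma~\ref{lem:lagrange} to such a set of $k+1$ points. Then $\mathcal{L}\le(12/l)^{k+1}\le\kappa C^k$.

If $\kappa\le a/(4d)$, take $j=k$ and add the point $t_0=\lambda_1$ for GMRES or $t_0=-s_1$ for MINRES. By Lemmas~\ref{lem:T} and \ref{lem:D}, $|t_0|\le2d\kappa\le a/2$. For $i\ge1$, the additional factor in $|\ell_i(0)|$ is $|t_0|/|t_0-t_i|\le4d\kappa/a$. Since $\ell_0(0)=1-\sum_{i\ge1}\ell_i(0)$,
\[
\mathcal{L}\le1+2\sum_{i\ge1}|\ell_i(0)|\le1+\frac{8d\kappa}{a}\,\mathcal{L}_k\le1+\kappa C^k.\qedhere
\]
\end{proof}

\subsection{The number of iterations}

\begin{pro}
\label{pro:count}
Let $\hat S=\hat S_0$ or $\hat S_1$, and let $0<\epsilon\le1/2$. For MINRES and GMRES, for all $\V{w}$ and $\rho$, and on every mesh,
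\begin{equation}
k(\epsilon)\le6+\frac{\sqrt d}{\beta}\log\frac{180}{\beta^2\kappa\epsilon}\le C\log\frac1{\kappa\epsilon}.
\label{count}
\end{equation}
If the mesh is shape regular and $h\le h_0$, then also
\[
k(\epsilon)\ge c\,\min\Big\{\log\frac1{\kappa\epsilon},\,|\log h|\Big\}.
\]
In particular, for fixed $\epsilon$ and a shape-regular sequence of meshes with $h\to0$, $k(\epsilon)$ is bounded if and only if $\inf\kappa>0$.
\end{pro}

\begin{proof}
The upper bound follows from Proposition~\ref{pro:upper}, $\log(1/\theta)\ge2\beta/\sqrt d$, and $\beta\ge\beta_\Omega$. For the lower bound, note that $k=k(\epsilon)\ge1$. If $k\le c|\log h|$, Proposition~\ref{pro:lower} gives $\kappa C^k\ge1/\epsilon-1\ge1/(2\epsilon)$. Hence $(2C)^k\ge1/(\kappa\epsilon)$.
\end{proof}

The two bounds have the same order whenever $\kappa\epsilon$ is at least a fixed power of $h$. On quasi-uniform meshes,
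\[
\kappa\simeq\gamma^2\min\{1,\rho h^{-d}\}.
\]
There, the preconditioners of \cite{HW} are mesh independent exactly when $|\gamma|$ and $\rho h^{-d}$ both stay away from zero. For pinning on an element $K$,
\[
\kappa=\frac{\rho|K|}{|\Omega|(\rho+|K|)}<\frac{h^d}{|\Omega|}\qquad\text{for every }\rho.
\]
After decreasing $c$ and $h_0$, Proposition~\ref{pro:lower} then gives $R_k\ge1-h$ for all $k\le c|\log h|$. For some initial guess, the iteration makes almost no progress during that many steps. With $\hat S_*$ the same system is solved in a bounded number of steps.

For GMRES, the factor $\beta^{-1}$ in \eqref{count} is also of the right order. Let $\omega<1$ and $E=[a,b]$, fix $k$, and let $h\to0$ along shape-regular meshes. As in the proof of Proposition~\ref{pro:lower}, we can choose eigenvalues of $T$ that converge to the $k+1$ Chebyshev extremal points of $E$. Then $\mathcal{L}$ converges to the modulus at zero of the Chebyshev polynomial with maximum one on $E$. This value is at most $\big((\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)\big)^k$. Now let $E$ exhaust its admissible range, so that $a/b\to1-\sin\omega/\omega\le\omega^2/6$. We obtain
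\[
\liminf_{h\to0}R_k\ge(1-\omega)^k.
\]
A plane domain that lies in a disk of radius $r_2$ and is star-shaped with respect to a concentric disk of radius $r_1$ has $\beta_\Omega\ge r_1/(2r_2)$ \cite{CD}. So on an isosceles triangle with apex angle $\omega\le1/2$, $\beta$ is at least an absolute constant times $\omega$. For small $h$, GMRES then needs at least an absolute constant times $\beta^{-1}\log(1/\epsilon)$ steps.

\section{Convergence of GMRES in the Euclidean inner product}
\label{sec:euclid}

Standard GMRES codes minimize a Euclidean norm, in which $T$ need not be normal. The results above carry over, at the price of the factor
\[
\Gamma=\Big(\frac{|K|_{\max}}{\min\{|K|_{\min},\lambda_{\min}(A)\}}\Big)^{1/2}.
\]
On quasi-uniform meshes $\Gamma\le C$, since the discrete Poincar\'e inequality $\|\V{v}\|_{0,h}\le C\|\nabla_w\V{v}\|$ gives $\lambda_{\min}(A)\ge ch^d$.

\begin{pro}
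\label{pro:euclid}
\textup{(a)} Let $\hat S=\hat S_0$ or $\hat S_1$, and let $R_k^E$ be the worst-case Euclidean reduction for GMRES with left preconditioner $\cP_t$. On every mesh,
\[
R^E_{k+4}\le\frac{32\,\Gamma}{\beta^2\kappa}\,\theta^k.
\]
Under the assumptions of Proposition~\ref{pro:lower}, and in its range of $k$, $R_k^E\ge c\,\Gamma^{-1}(1+\kappa C^k)^{-1}$.

\textup{(b)} Let $\hat S=\hat S_*$, and use $\cP_t^T$ as a right preconditioner. Let the initial pressure satisfy \eqref{constraint}, as a suitable constant does. On every mesh and for all $\V{w}$ and $\rho$, the true residuals satisfy
\[
\|\hat{\V{r}}_{k+1}\|_2\le6\,\Gamma\,\theta^k\|\hat{\V{r}}_0\|_2.
\]
\end{pro}

\begin{proof}
(a) Since $\hat S\ge M$, we have $\|\V{r}\|_2\le\Gamma|K|_{\max}^{-1/2}\|\V{r}\|_{\cP_d}$. Also $\|\V{x}\|_M\le|K|_{\max}^{1/2}\|\V{x}\|_2$. For $\hat S_0$, the upper bound therefore follows from Lemma~\ref{lem:tri} with the polynomial $G$ of Proposition~\ref{pro:upper}. For $\hat S_1$, multiply $G$ by $1-t$. This replaces $\V{x}$ by $(I-T)\V{x}$ in Lemma~\ref{lem:tri}, and
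\[
\|(I-T)\V{x}\|_{\hat S_1}=\|(M-S_B)\V{x}\|_{\hat S_1^{-1}}\le\|(M-S_B)\V{x}\|_{M^{-1}}\le2\|\V{x}\|_M.
\]

For the lower bound, use the initial residual from the proof of Proposition~\ref{pro:lower}. Its pressure part lies in the span of eigenvectors of $T$ with eigenvalues at most $b=\max E<1$. On this span, $\rho(\V{w}^T\V{y})^2\le\V{y}^TS\V{y}\le b\|\V{y}\|_{\hat S}^2$. Hence $(1-b)\|\V{y}\|_{\hat S}^2\le\|\V{y}\|_M^2\le\|\V{y}\|_{\hat S}^2$ there. The proof of Lemma~\ref{lem:lagrange} then gives $R_k^E\ge\sqrt{1-b}\,\Gamma^{-1}/\mathcal{L}$.

(b) Write $\hat{\V{r}}_0=(\V{v},\V{x})$. The condition on the initial pressure means that $\V{e}^T\V{x}=0$. We have $\cA\cP_t^{-T}=(\cP_t^{-1}\cA)^T$. By \eqref{tri}, the polynomial $(1-t)G_k(t)$ maps $\hat{\V{r}}_0$ to
\[
\big(0,\;G_k(T^T)\,[BA^{-1}\V{v}+(I-T^T)\V{x}]\big).
\]
The subspace $\{\V{y}:\V{e}^T\V{y}=0\}$ contains $\V{x}$ and the range of $B$. On it, \eqref{Sinv} and $SZ=S_B$ give $T^T=S\hat S_*^{-1}=S_BM^{-1}$. This operator preserves the subspace and is self-adjoint there with respect to $M^{-1}$, with eigenvalues in $[\beta^2,d]$. So the $M^{-1}$ norm of the pressure component above is at most
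\[
2\theta^k\big(\sqrt d\,\|\V{v}\|_{A^{-1}}+2\|\V{x}\|_{M^{-1}}\big)\le2\sqrt7\,\theta^k\|\hat{\V{r}}_0\|_{(\cP^0)^{-1}}.
\]
Passing to Euclidean norms on both sides costs the factor $\Gamma$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For the preconditioners of \cite{HW}, the regularization affects the order of the worst-case iteration count through the single number $\kappa$ in \eqref{kappa}. On shape-regular meshes, \eqref{main} gives a necessary and sufficient condition for mesh-independent convergence, and pinning never meets it. The corrected approximation \eqref{Sstar} removes the dependence on $\V{w}$ and $\rho$ at the cost of a few vector operations. With it, $\V{w}$ matters only for accuracy. Its effect on the velocity is determined up to constants by Proposition~\ref{pro:err}: in the energy norm on all meshes, and in $L^2$ on convex domains with quasi-uniform meshes.

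The lower bounds concern the worst initial residual and the first $c|\log h|$ steps. A particular right-hand side may converge faster. The analysis assumes exact arithmetic and exact solves with $A$, and no numerical experiments are reported.

\appendix

\section{Appendix: Proof of Lemma~\ref{lem:dense}}
\label{sec:appendix}

\begin{proof}
We construct an approximate eigenvector of $M^{-1}S_B$. Complex-valued functions are allowed. Choose coordinates so that, near the corner or near an interior point of the edge, $\Omega$ coincides with the wedge $\{0<r<r_0,\ |\vartheta|<\omega/2\}$, times $\{|x_3|<r_0\}$ if $d=3$. Here $(r,\vartheta)$ are polar coordinates for $\V{x}'=(x_1,x_2)$.

Since $\xi/\sinh(\xi\omega)$ decreases from $1/\omega$ to $0$ on $(0,\infty)$, each $\sigma\in E$ can be written as
\[
\sigma=\frac12-\frac{\xi\sin\omega}{2\sinh(\xi\omega)},
\]
with $\xi$ in a fixed compact subset of $(0,\infty)$. All constants below are uniform in $\xi$.

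\emph{Step 1: a homogeneous solution in the plane sector.}
The following functions are those of \cite[Section 3.2]{CCDL}; we verify the properties that we need. Let $s=i\xi$. Write $z^\lambda=r^\lambda e^{i\lambda\vartheta}$ and $\bar z^\lambda=r^\lambda e^{-i\lambda\vartheta}$, and set
\[
q=z^{s-1}+\bar z^{s-1},\qquad
U=\tfrac12z\bar z^{s-1}+c_1z^s+c_2\bar z^s,\qquad
V=\tfrac12\bar zz^{s-1}+c_1\bar z^s+c_2z^s,
\]
where
\[
c_1=\frac{i\sin\omega}{2\sinh(\xi\omega)},\qquad c_2=-\tfrac12\cos\omega-c_1\cosh(\xi\omega).
\]
Define $\V{y}=(y_1,y_2)$ by $y_1+iy_2=U$ and $y_1-iy_2=V$. We have
\[
U=r^se^{-is\vartheta}\big(\tfrac12e^{2i\vartheta}+c_1e^{2is\vartheta}+c_2\big),\qquad V(r,\vartheta)=U(r,-\vartheta).
\]
So $\V{y}=0$ for $\vartheta=\pm\omega/2$. With $\partial=(\partial_1-i\partial_2)/2$ and $\bar\partial=(\partial_1+i\partial_2)/2$,
\[
\nabla\cdot\V{y}=\partial U+\bar\partial V=(\tfrac12+sc_1)q=\sigma q,\qquad
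\Delta U=2\bar\partial q,\qquad\Delta V=2\partial q.
\]
The last two identities say that $\Delta\V{y}=\nabla q$.

Thus each row $\V{F}=(F_1,F_2)$ of $\nabla\V{y}-qI$ is divergence free and homogeneous of degree $s-1$. By Euler's identity, $\V{F}=\operatorname{curl}\Psi:=(-\partial_2\Psi,\partial_1\Psi)$ with $\Psi=(x_1F_2-x_2F_1)/s$. Denote these two stream functions by $\Psi_1$ and $\Psi_2$. As $\operatorname{Re}s=0$, the derivatives of order $n\le2$ of $\V{y}$, $\Psi_j$, and $\V{x}'q$ are bounded by $Cr^{-n}$.

\emph{Step 2: cutoff.}
Let $L=|\log h|/4$. Fix a nonzero real function $\chi_0\in C_c^\infty(1,2)$, and put $\chi(r)=\chi_0(-L^{-1}\log r)$. Then $\chi$ is supported in $h^{1/2}<r<h^{1/4}$, and $|r\chi'|+|r^2\chi''|\le C/L$. We take $h_0$ so small that $h^{1/4}<r_0$ and $L\ge1$.

We construct $\tilde{\V{y}}\in H_0^1(\Omega)^d$, $\tilde q\in H^1(\Omega)$, and $\tilde\Sigma\in H^1(\Omega)^{d\times d}$ such that $\nabla\cdot\tilde\Sigma=0$ and
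\begin{align}
\|\tilde q\|&\ge cL^{1/2},\qquad\|\nabla\tilde q\|+\|\nabla\tilde\Sigma\|\le Ch^{-1/2},\label{cut1}\\
\|\nabla\cdot\tilde{\V{y}}-\sigma\tilde q\|&+\|\nabla\tilde{\V{y}}-\tilde qI-\tilde\Sigma\|\le CL^{-1/2}.\label{cut2}
\end{align}

For $d=2$, take $\tilde{\V{y}}=\chi\V{y}$ and $\tilde q=\chi q$, and let $\tilde\Sigma$ have the rows $\operatorname{curl}(\chi\Psi_j)$. Since $|q|=2r^{-1}|\cos((s-1)\vartheta)|$ and $\int\chi^2\,dr/r=L\int\chi_0^2$, the first bound in \eqref{cut1} holds. The second follows from the pointwise bound $Cr^{-2}$ and $\int_{h^{1/2}}^\infty r^{-3}dr=1/(2h)$. The residuals in \eqref{cut2} are $\V{y}\cdot\nabla\chi$ and $y_j\nabla\chi-\Psi_j\operatorname{curl}\chi$. They are bounded by $C/(Lr)$ on a set where $\int dr/r\le L$, which proves \eqref{cut2}.

For $d=3$, fix a nonzero real $\eta\in C_c^\infty(-r_0,r_0)$, and take $\tilde{\V{y}}=\eta(x_3)\chi\,(y_1,y_2,0)$ and $\tilde q=\eta(x_3)\chi q$. Let $\tilde\Sigma$ have the rows
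\[
\big(\eta\operatorname{curl}(\chi\Psi_j),\,0\big),\quad j=1,2,\qquad
\big(\eta'\V{H},\,-\eta\,\nabla'\cdot\V{H}\big),\quad\text{where }\V{H}=\frac{\chi\,\V{x}'q}{s+1}.
\]
Here $\nabla'$ acts on $\V{x}'$. All three rows are divergence free, and $\nabla'\cdot\V{H}=\chi q+r\chi'q/(s+1)$. The bounds \eqref{cut1} follow as before. The additional entries of the residuals in \eqref{cut2} are, up to sign,
\[
\eta\,r\chi'q/(s+1),\qquad\eta'\chi y_j,\qquad\eta'\V{H}.
\]
The first is again bounded by $C/(Lr)$. The other two are bounded and supported in $r<h^{1/4}$, so their norms are at most $Ch^{1/4}\le CL^{-1/2}$.

\emph{Step 3: discretization.}
Let $\V{y}_h=Q_h\tilde{\V{y}}\in\V{V}_h^0$ and $q_h=Q_h^\circ\tilde q$. By \eqref{id1}--\eqref{id3} and $\nabla\cdot\tilde\Sigma=0$, every real $\V{v}\in\V{V}_h^0$ satisfies
\[
\V{v}^T(A\V{y}_h-B^T\V{q}_h)=(\nabla\tilde{\V{y}}-q_hI-\Pi_h\tilde\Sigma,\nabla_w\V{v}).
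\]
On a shape-regular mesh, \eqref{cut1} gives
\[
\|\tilde q-q_h\|+\|\tilde\Sigma-\Pi_h\tilde\Sigma\|\le Ch\big(\|\nabla\tilde q\|+\|\nabla\tilde\Sigma\|\big)\le Ch^{1/2}.
\]
Together with \eqref{cut2}, this yields $\|A\V{y}_h-B^T\V{q}_h\|_{A^{-1}}\le CL^{-1/2}$. For $h\le h_0$ it also yields $\|q_h\|\ge cL^{1/2}$. By \eqref{id2},
\[
M^{-1}S_B\V{q}_h-\sigma\V{q}_h=M^{-1}BA^{-1}(B^T\V{q}_h-A\V{y}_h)+Q_h^\circ(\nabla\cdot\tilde{\V{y}}-\sigma\tilde q).
\]
Since $\|M^{-1}B\V{v}\|_M\le\sqrt d\,\|\V{v}\|_A$, we conclude that
\[
\|M^{-1}S_B\V{q}_h-\sigma\V{q}_h\|_M\le CL^{-1/2}\le CL^{-1}\|\V{q}_h\|_M.
\]
The matrix $M^{-1}S_B$ is self-adjoint with respect to $M$. It therefore has an eigenvalue within $C/L$ of $\sigma$.
\end{proof}

\end{document}
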